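# The Greedy Algorithm for the Symmetric TSP with Few Distinct Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

For all $n\ge 4$ and $r\ge 2$ we determine the exact domination number of the greedy algorithm on $n$-vertex Symmetric TSP instances with at most $r$ distinct weights. We do so both for adversarial tie-breaking and for instances on which the output does not depend on tie-breaking. The greedy tour can be the unique worst tour if and only if $r\ge n-2$ in the first case, and if and only if $r\ge 2n-5$ in the second. For $n\ge5$, weights from $\{1,\ldots,R\}$ can force the unique worst tour under every tie-breaking if and only if $R\ge 3n-7$.

**Keywords:** Symmetric TSP, greedy algorithm, domination number

## 1 Introduction

In the Symmetric Traveling Salesman Problem (STSP), every edge $e$ of $K_n$ has a real weight $w(e)$, and one seeks a Hamilton cycle, or *tour*, of least total weight. The *greedy algorithm* repeatedly selects a lightest new edge that lies on a common tour with the edges selected before. Because of ties, an instance may have several runs of the algorithm. Their outputs are its *greedy tours*. Following domination analysis [2], we measure a tour $T$ by the number $\mathrm{dom}(T)$ of tours $H$ with $w(H)\ge w(T)$. Thus $\mathrm{dom}(T)=1$ means that $T$ is the unique worst tour.

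Instances on which a greedy tour is the worst one were studied in [5, 3, 1, 4]. Gutin and Yeo [4, Theorem 2.2] constructed an STSP instance on which every run returns the unique worst tour. It has $2n-4$ distinct weights, and the largest exceeds $n^2$. Bang-Jensen, Gutin and Yeo [1] considered restricted sets of weights. They showed that some run can return the unique worst tour with weights from $\{1,\ldots,n-1\}$, and that no run can do so with at most $\lfloor (n-1)/2\rfloor$ distinct weights. We know of no later improvement of these bounds.

Theorem 2.4 closes this gap: the threshold is $n-2$. More generally, it gives the least value $D(n,r)$ of $\mathrm{dom}(T)$ over all greedy tours of instances with at most $r$ distinct weights, for every $n\ge4$ and every $r$. For example,

$$D(n,r)=2^{\,n-r-2}\qquad\text{for } (n-1)/2\le r\le n-2 .$$

For fixed $r$, the number $D(n,r)$ is a fraction $\Theta(n^{3(r-1)/2}r^{-n})$ of all tours. By comparison, for $r=2$ a polynomial algorithm of Kühn, Osthus and Patel [6] guarantees a fraction $1-o(1)$.

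We then determine how far the construction of [4] can be improved. Call an instance *unambiguous* if it has only one greedy tour. Theorem 2.5 gives the exact domination number for unambiguous instances, and shows that the unique worst tour requires exactly $2n-5$ distinct weights. Theorem 2.6 lowers the range of integer weights from more than $n^2$ to $3n-7$ for $n\ge5$, which is best possible. Theorem 2.7 treats the most favourable tie-breaking on arbitrary instances, up to a polynomial factor when $r$ is fixed.

From [3, 1, 4] we take the idea of comparing tours through the edges that remain available to the algorithm. Our upper bounds use the degree count and the tie-breaking perturbation of [4], applied to the zigzag tour familiar from Supnick's work [7]. The main new steps are a reduction of an arbitrary run to a chain of nested vertex sets (Proposition 2.3) and a sharp count of the tours that respect such a chain (Proposition 2.2).

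The vertex set is $V=\{1,\ldots,n\}$ with $n\ge4$, and tours are regarded as sets of edges. A subset $F$ of a tour is *independent*. We write $I(F)$ for the set of edges $e\notin F$ such that $F\cup\{e\}$ is independent, and call these edges *available*. The set $I(F)$ shrinks as $F$ grows. We will use the following description.

(A) If $|F|\le n-2$, then an edge is outside $I(F)$ exactly when it meets a vertex of degree 2 in $F$ or joins the two ends of a maximal path of $F$.

If the edges of a tour $T$ are listed as $e_1,\ldots,e_n$, we put $T_j=\{e_1,\ldots,e_j\}$. The list is a *run* if each $e_j$ is a lightest edge of $I(T_{j-1})$. Weights never decrease along a run, since $e_{j+1}\in I(T_{j-1})$.

A sequence $m=(m_1,\ldots,m_s)$ of positive integers is *admissible* if $m_1,m_s\ge2$. We denote its partial sums by $k_i=m_1+\cdots+m_i$, with $k_0=0$. Admissible sequences with sum $n$ correspond to the subsets $\{k_1,\ldots,k_{s-1}\}$ of $\{2,\ldots,n-2\}$. Let $g(1)=1$ and $g(t)=(t-1)\,t!$ for $t\ge2$, and put

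$$P(m)=\frac{(m_1-1)!}{2}\prod_{i=2}^{s}g(m_i).$$

For $1\le s\le N-2$, let $p(N,s)$ be the minimum of $P(m)$ over admissible sequences of length $s$ and sum $N$. In particular, $p(N,1)=(N-1)!/2$. An admissible sequence is *regular* if all its terms are at least 2, or if $m_2,\ldots,m_s$ are all at most 2.

## 2 Results

We first evaluate $p(n,s)$. Let $\alpha$ be the list $2,3,4,\ldots$, and let $\beta$ be the list $2,6,6,\frac{20}{3},\frac{15}{2},\ldots$ of ratios $g(t+1)/g(t)$, $t\ge1$. For $t\ge2$ this ratio equals $t+2+2/(t-1)$, so both lists are nondecreasing. For $s\ge2$, let $L_s$ be the multiset formed by $\alpha$, by $s-2$ copies of $\beta$, and by one copy of $\beta$ without its first term.

**Proposition 2.1** *For $2\le s\le n-2$, the number $p(n,s)$ is the product of the $n-s-2$ smallest members of $L_s$. For $1\le s\le n-2$, it is attained by a regular sequence and is strictly decreasing in $s$. It equals $2^{n-s-2}$ if $(n-1)/2\le s\le n-2$, and it is $\Theta((n-1)!\,n^{3(s-1)/2}s^{-n})$ for fixed $s$.*

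**Proof:** Let $s\ge2$. We have $P(2,1,\ldots,1,2)=1$, and every admissible sequence of length $s$ and sum $n$ arises from $(2,1,\ldots,1,2)$ by $n-s-2$ unit increases. Successive increases of one coordinate multiply $P$ by successive terms of one of the $s$ lists forming $L_s$. As the lists are nondecreasing, the first assertion follows.

The least member of $L_s$ is 2, and it occurs $s-1$ times. If $n-s-2\le s-1$, only factors 2 are used, so $p(n,s)=2^{n-s-2}$ and $m_2,\ldots,m_s\le2$. Otherwise all factors 2 are used, so all $m_i\ge2$. The sequence $(n)$ is also regular.

Strict monotonicity follows from $L_s\subseteq L_{s+1}$ and from $p(n,2)\le P(n-2,2)=(n-3)!<p(n,1)$.

Finally, raising a coordinate from $t$ to $t+1$ multiplies $P$ by a number between $t$ and $t+4$. Hence the terms of a minimizing sequence differ by at most 5. For fixed $s$ we get $p(n,s)=\Theta(n^{s-2}\prod_i m_i!)$, and Stirling's formula gives $\prod_i m_i!=\Theta(n!\,s^{-n}n^{(s-1)/2})$. □

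Let $m$ be admissible with sum $n$. A *chain of type $m$* consists of vertex sets $S_1\subset\cdots\subset S_{s-1}$ and edges $f_1,\ldots,f_{s-1}$ such that:

(C1) $|S_i|=k_i-1$, and $f_i$ has no end in $S_i$;

(C2) for $i\ge2$, either $f_{i-1}=f_i$ or $f_{i-1}$ has an end in $S_i$.

A tour *fits* the chain if, for every $i$, it visits the vertices of $S_i$ consecutively and avoids $f_i$. The *standard* chain of type $m$ has $S_i=\{1,\ldots,k_i-1\}$ and $f_i=\{k_i,k_i+1\}$.

**Proposition 2.2** *At least $P(m)$ tours fit any chain of type $m$. If $m$ is regular, exactly $P(m)$ tours fit the standard chain.*

**Proof:** For $s=1$ all $(n-1)!/2$ tours fit, so let $s\ge2$. Let $*$ be a new vertex, which represents a contracted set. Let $\mathcal H_i$ be the set of Hamilton cycles on $(V\setminus S_i)\cup\{*\}$ which, for all $j\ge i$, visit $(S_j\setminus S_i)\cup\{*\}$ consecutively and avoid $f_j$.

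The cycles of $\mathcal H_{s-1}$ have $m_s+2\ge4$ vertices and need only avoid one edge. Thus

$$|\mathcal H_{s-1}|=(m_s+1)!/2-m_s!=g(m_s)/2 .$$

Let $2\le i\le s-1$ and $t=m_i$. Take a cycle in $\mathcal H_i$, and let $a,b$ be the neighbours of $*$. Replace $*$ by an ordering of $(S_i\setminus S_{i-1})\cup\{*\}$, running from $a$ to $b$. There are $(t+1)!$ orderings, and the resulting cycle belongs to $\mathcal H_{i-1}$ exactly when it avoids $f_{i-1}$. Every member of $\mathcal H_{i-1}$ arises exactly once in this way. There are three cases.

If $f_{i-1}$ has both ends in $S_i$, then $t\ge2$. The two ends are adjacent in $2\,t!$ orderings, which leaves exactly $(t-1)\,t!=g(t)$.

If $f_{i-1}$ has exactly one end in $S_i$, it can be used only if its other end is $a$ or $b$. Its end in $S_i$ must then occupy one prescribed position. This leaves at least $(t+1)!-t!\ge g(t)$ orderings.

If $f_{i-1}$ has no end in $S_i$, then $f_{i-1}=f_i$ by (C2), and every ordering is allowed.

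Hence $|\mathcal H_{i-1}|\ge g(m_i)|\mathcal H_i|$. Replacing $*$ by an ordering of $S_1$ shows that exactly $(m_1-1)!\,|\mathcal H_1|$ tours fit. This proves the lower bound.

Now consider the standard chain. If all $m_i\ge2$, only the first case occurs, and we have equality. Suppose instead that $m_2,\ldots,m_s\le2$. We show by downward induction that every step is an equality and that, in every cycle of $\mathcal H_i$, the neighbours of $*$ are the ends of $f_i$. The latter holds for $\mathcal H_{s-1}$, which consists of the only 4-cycle avoiding $f_{s-1}$.

If $m_i=2$, there are $g(2)=2$ allowed orderings, and both put $*$ between the ends of $f_{i-1}$. If $m_i=1$, we replace $*$ in the path $k_i,\,*,\,k_i+1$ by an ordering of $\{k_i-1,*\}$, while avoiding $f_{i-1}=\{k_i-1,k_i\}$. The only possibility is $k_i,\,*,\,k_i-1,\,k_i+1$, which again puts $*$ between the ends of $f_{i-1}$. □

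A partial greedy solution may consist of many paths. The next proposition shows that a single chain nevertheless controls the available edges.

**Proposition 2.3** *Let $e_1,\ldots,e_n$ be any ordering of the edges of a tour $T$, and let $J\subseteq\{0,1,\ldots,n\}$. Let $m$ be the admissible sequence with sum $n$ that corresponds to*

$$K=\{\min(j,n-2):\ j\in J,\ 2\le j\le n-1\}.$$

*Then at least $P(m)$ tours $H$ satisfy*

$$|H\cap I(T_j)|\ge n-j\qquad\text{for all } j\in J. \tag{1}$$

**Proof:** Consider the Hamilton path $Q=T\setminus\{e_n\}$. For $2\le j\le n-1$, let $v_j$ be the end of $e_j$ that is nearer to $e_1$ on $Q$. At each internal vertex of $Q$ exactly one edge leads away from $e_1$. Hence $v_2,\ldots,v_{n-1}$ are precisely the internal vertices of $Q$.

For $2\le k\le n-2$, put $S(k)=\{v_2,\ldots,v_k\}$. Let $Q_k$ be the maximal path of $T_k$ containing $e_1$, and let $f(k)$ be the edge joining its ends. Neither end is in $S(k)$, since the edge leading away from $e_1$ at that end, if there is one, is not in $T_k$. If $k<l$, then either $Q_l=Q_k$ and $f(l)=f(k)$, or $Q_l$ extends $Q_k$ at some end, which then lies in $S(l)$. Thus the sets $S(k)$ and edges $f(k)$, $k\in K$, form a chain of type $m$. By Proposition 2.2, it suffices to prove (1) for every tour $H$ that fits this chain.

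The inequality holds for every tour when $j\in\{0,1,n\}$. Let $j\in J$ with $2\le j\le n-2$. Every vertex of degree 2 in $T_j$ lies in $S(j)$. Every maximal path of $T_j$ other than $Q_j$ has an end in $S(j)$, namely the end nearer to $e_1$. By (A), every edge inside $V\setminus S(j)$ other than $f(j)$ therefore belongs to $I(T_j)$. The tour $H$ visits the $n-j+1$ vertices of $V\setminus S(j)$ consecutively and avoids $f(j)$, so it contains $n-j$ such edges.

Finally, let $j=n-1\in J$, so that $n-2\in K$. Then $H$ contains both edges other than $f(n-2)$ of the triangle on $V\setminus S(n-2)$. The edge $e_n$ lies in this triangle because it joins the ends of $Q$. It differs from $f(n-2)$ because $Q_{n-2}\ne Q$. Hence $e_n\in H\cap I(T_{n-1})$. □

**Theorem 2.4** *Let $n\ge4$. Then $D(n,r)=p(n,r)$ for $1\le r\le n-2$, and this value is attained with weights from $\{1,\ldots,r\}$. In particular, some instance with at most $r$ distinct weights has a greedy tour that is its unique worst tour if and only if $r\ge n-2$.*

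**Proof:** Let all weights belong to $\{c_1,\ldots,c_r\}$, where $c_1<\cdots<c_r$, and let $e_1,\ldots,e_n$ be a run with output $T$. Let $j_i$ be the number of edges of $T$ of weight at most $c_i$, and put $j_0=0$. For a tour $H$, let $N_i(H)$ be the number of its edges of weight greater than $c_i$. Then $N_i(T)=n-j_i$ and

$$w(H)=nc_1+\sum_{i=1}^{r-1}(c_{i+1}-c_i)N_i(H). \tag{2}$$

By the greedy rule, every edge of $I(T_{j_i})$ has weight greater than $c_i$. Therefore

$$N_i(H)\ge |H\cap I(T_{j_i})|. \tag{3}$$

Apply Proposition 2.3 with $J=\{j_1,\ldots,j_{r-1}\}$. By (2) and (3), every tour satisfying (1) has weight at least $w(T)$. The sequence $m$ has length at most $r$, so Proposition 2.1 gives $\mathrm{dom}(T)\ge P(m)\ge p(n,r)$.

For the upper bound we use the zigzag tour $Z$ with edges

$$z_1=\{1,2\},\qquad z_j=\{j-1,j+1\}\quad(2\le j\le n-1),\qquad z_n=\{n-1,n\}.$$

For $1\le k\le n-2$, the set $Z_k=\{z_1,\ldots,z_k\}$ is a path on $\{1,\ldots,k+1\}$ with ends $k$ and $k+1$. By (A), $I(Z_k)$ consists of the edges inside $\{k,\ldots,n\}$ other than $\{k,k+1\}$.

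Given a regular sequence $m$ of length $s$ and sum $n$, define weights in $\{1,\ldots,s\}$ by

$$u(e)=1+|\{i:\ 1\le i\le s-1,\ e\in I(Z_{k_i})\}|. \tag{4}$$

**Claim A:** For the weights $u$, the tour $Z$ is a greedy tour and a heaviest tour, and there are exactly $P(m)$ heaviest tours.

**Proof of Claim A:** If $k_{i-1}<j\le k_i$, then $u(z_j)=i$, and every edge of $I(Z_{j-1})\subseteq I(Z_{k_{i-1}})$ has weight at least $i$. So $z_1,\ldots,z_n$ is a run.

Let $2\le k\le n-2$, and suppose that a tour $H$ visits $\{1,\ldots,k-1\}$ in $q\ge1$ maximal segments. Then exactly $k-1+q$ edges of $H$ meet this set. Hence $|H\cap I(Z_k)|\le n-k$, with equality exactly when $q=1$ and $\{k,k+1\}\notin H$. It follows that

$$u(H)=n+\sum_{i=1}^{s-1}|H\cap I(Z_{k_i})|\le n+\sum_{i=1}^{s-1}(n-k_i)=u(Z),$$

with equality exactly when $H$ fits the standard chain. Proposition 2.2 now proves Claim A.

Taking $s=r$ and a regular sequence with $P(m)=p(n,r)$ gives $D(n,r)\le p(n,r)$. The last assertion holds because $p(n,r)$ is strictly decreasing in $r$ and $p(n,n-2)=1$. □

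For $r\ge2$, let $U(n,r)$ be the least value of $\mathrm{dom}(T)$, where $T$ is the greedy tour of an unambiguous $n$-vertex instance with at most $r$ distinct weights.

**Theorem 2.5** *Let $n\ge4$. Then*

$$U(n,2s)=p(n,s)\quad(1\le s\le n-3),\qquad U(n,2s+1)=2\,p(n-2,s)\quad(1\le s\le n-4),$$

*and $U(n,r)=1$ if and only if $r\ge 2n-5$.*

**Proof:** Consider an unambiguous instance, with $T$, $c_i$, $j_i$ and $N_i$ as in the previous proof. Let $1\le i\le r$. All edges of $I(T_{j_{i-1}})$ have weight at least $c_i$. Any of them that has weight exactly $c_i$ is selected by some run, and so belongs to $T$. There are thus at most $j_i-j_{i-1}$ such edges, and

$$N_i(H)\ge |H\cap I(T_{j_{i-1}})|-(j_i-j_{i-1}). \tag{5}$$

Let $J=\{j_i:\ i \text{ even},\ 0\le i\le r-1\}$, and let $H$ satisfy (1). Then $N_i(H)\ge n-j_i$ for $1\le i\le r-1$, by (3) when $i$ is even and by (5) when $i$ is odd. So $w(H)\ge w(T)$ by (2).

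If $r=2s$, the set $K$ of Proposition 2.3 has at most $s-1$ elements. Hence $\mathrm{dom}(T)\ge p(n,s)$.

Let $r=2s+1$. The argument preceding (5), with $i=r$, shows that $I(T_{j_{2s}})\subseteq T$. On the other hand, the graph $(V,T_{n-3})$ has three components, not all of them single vertices. So $I(T_{n-3})$ has at least five edges, of which only three are in $T$. It follows that $j_{2s}\ge n-2$. After adding $n-2$ to $J$, we therefore have $n-2\in K$ and $|K|=t\le s$. The corresponding sequence is $m=(m_1,\ldots,m_t,2)$.

If $s=1$, then $P(m)=(n-3)!=2p(n-2,1)$. Let $s\ge2$. As in the proof of Proposition 2.1, $P(m)$ is a product of $n-t-3\ge n-s-3$ terms taken from $\alpha$ and from $t-1$ copies of $\beta$. These terms lie in the multiset obtained by adding one extra 2 to $L_s$. The product of its $n-s-3$ smallest members is $2p(n-2,s)$. In both cases $\mathrm{dom}(T)\ge P(m)\ge 2p(n-2,s)$.

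For the upper bounds, take a regular sequence $m$ of length $l$ and sum $n$, and let $u$ be the corresponding weights (4). Put $M=n+1$ and

$$w(e)=\begin{cases}Mu(e)&\text{if } e\in Z,\\ Mu(e)+1&\text{if } e\notin Z.\end{cases} \tag{6}$$

Whenever $Z_{k_{i-1}}\subseteq F\subsetneq Z_{k_i}$, the lightest edges of $I(F)$ are precisely those of $Z_{k_i}\setminus F$. So every run returns $Z$. If $u(H)=u(Z)$, then $w(H)\ge w(Z)$. If $u(H)<u(Z)$, then $w(H)\le M(u(Z)-1)+n<w(Z)$. By Claim A, $\mathrm{dom}(Z)=P(m)$.

The instance has at most $2l$ distinct weights. If $m_l=2$ it has at most $2l-1$, because $I(Z_{n-2})=\{z_{n-1},z_n\}$ and the weight $Ml+1$ does not occur.

For $r=2s$, use a regular sequence attaining $p(n,s)$. For $r=2s+1$, append a term 2 to a regular sequence attaining $p(n-2,s)$. This preserves regularity and doubles $P$. For $r\ge 2n-5$, use $(2,1,\ldots,1,2)$, which has length $n-2$ and gives $P=1$. The two formulas cover all $r$ with $2\le r\le 2n-6$, and their values are at least 2. □

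Adding a large constant to all weights changes neither the runs nor the ranking of the tours. So Theorems 2.4 and 2.5 give the same values of $D$ and $U$ for instances satisfying the triangle inequality. We next consider the size of the weights rather than their number.

**Theorem 2.6** *Let $n\ge5$. There is an instance with weights in $\{1,\ldots,R\}$ on which every run of the greedy algorithm returns the unique worst tour if and only if $R\ge 3n-7$.*

**Proof:** Assign the following weights, all of which lie in $\{1,\ldots,3n-7\}$:

$$\begin{array}{ll}
w(\{1,2\})=1, & \\
w(\{a,a+2\})=3a-2 & \text{for } 1\le a\le n-3,\\
w(\{n-2,n\})=w(\{n-1,n\})=3n-7, & \\
w(\{a,a+1\})=3a-4 & \text{for } 2\le a\le n-2,\\
w(\{a,b\})=3a-1 & \text{for } b\ge a+3.
\end{array}$$

The only edges of weight 1 are $z_1$ and $z_2$. For $2\le k\le n-3$, the edge $z_{k+1}$ has weight $3k-2$, and every other edge of $I(Z_k)$ has weight at least $3k-1$. Also $I(Z_{n-2})=\{z_{n-1},z_n\}$. Hence every run returns $Z$.

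For $a<b$ put $h(\{a,b\})=2w(\{a,b\})-3(a+b)+10+\delta$, where $\delta=1$ if $b=n$ and $\delta=0$ otherwise. Since each vertex has degree 2 in a tour, $h(H)-2w(H)$ is the same for all tours $H$. On $Z$, the function $h$ equals 3 on $\{1,2\}$ and $\{n-2,n\}$, and 0 on the other edges. Outside $Z$, it equals $-1$ if $b=a+1$, and $8-3(b-a)+\delta$ if $b\ge a+3$. So $h$ is negative outside $Z$, except that $h(\{n-3,n\})=0$. Every tour $H\ne Z$ has at least two edges outside $Z$, and therefore $h(H)<h(Z)$. Thus $Z$ is the unique worst tour.

Conversely, consider an instance with positive integer weights on which every run returns the unique worst tour $T$. Let $e_1,\ldots,e_n$ be a run and put $d_j=w(e_j)$.

**Claim B:** $T_j$ is a single path for $1\le j\le n-1$.

**Proof of Claim B:** Otherwise, for some $j\ge2$, the set $T_{j-1}$ is a path and $e_j$ has no vertex on it. Orient $T$. Let $(x,x')$ be the first arc of the path $T_{j-1}$, and let $e_j=(a,b)$. Replacing $xx'$ and $ab$ by $xa$ and $x'b$ gives another tour. The edge $xa$ was available when $ab$ was selected, and $x'b$ was available when $xx'$ was selected. So the new tour is at least as heavy as $T$, a contradiction. This proves Claim B.

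Let $2\le k\le n-2$. Write the path $T_k$ as $xx'\ldots y'y$ with $e_k=y'y$, where $x'=y'$ if $k=2$. Let $v$ be the new vertex reached by $e_{k+1}$. The edges $xy$ and $y'v$ were available when $e_k$ was selected. The edges $x'v$ and $x'y$ were available when $xx'$ was selected. None of these four edges is in $T$, except $x'y$ when $k=2$. As the instance is unambiguous and its weights are integers,

$$w(xy),\,w(y'v)\ge d_k+1,\qquad w(x'v)\ge w(xx')+1,\qquad w(x'y)\ge w(xx')+1\ \text{ if } k\ge3. \tag{7}$$

If $e_{k+1}=vx$, replace $vx,\,y'y$ in $T$ by $y'v,\,xy$. If $e_{k+1}=yv$, replace $xx',\,yv$ by $xy,\,x'v$. In both cases we obtain a tour $H\ne T$, and (7) gives

$$0>w(H)-w(T)\ge d_k+2-d_{k+1}.$$

Hence $d_{k+1}\ge d_k+3$. Since $d_2\ge1$, we get $d_{n-2}\ge 1+3(n-4)$.

Now take $k=n-2\ge3$, so that $T$ is the cycle $vxx'\ldots y'yv$. Let $H$ be the tour $vxyx'\ldots y'v$, which replaces $xx',\,y'y,\,yv$ by $xy,\,x'y,\,y'v$. By (7),

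$$0>w(H)-w(T)\ge d_{n-2}+3-w(yv).$$

Therefore $w(yv)\ge d_{n-2}+4\ge 3n-7$. □

Finally, we let ties be broken as favourably as possible. Let $B(n,r)$ be the minimum, over $n$-vertex instances with at most $r$ distinct weights, of the largest value of $\mathrm{dom}(T)$ among the greedy tours $T$ of the instance.

**Theorem 2.7** *Let $n\ge4$, $r\ge1$ and $s=\lceil r/2\rceil\le n-2$. Then*

$$\frac{n!}{2\,n^{s}s^{n}}\le B(n,r)\le p(n,s).$$

*In particular, for fixed $r$, $B(n,r)$ equals $n!\,\lceil r/2\rceil^{-n}$ up to a factor polynomial in $n$.*

**Proof:** For the upper bound, take the weights (6) for a regular sequence attaining $p(n,s)$, and replace the weight $Ms+1$ by $Ms$. At most $2s-1\le r$ distinct weights remain. Every run selects $Z_{k_{s-1}}$ and then $m_s$ edges of weight $Ms$, so every greedy tour has weight $Mu(Z)$. As in the proof of Theorem 2.5, exactly $p(n,s)$ tours have at least this weight.

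For the lower bound, let all weights belong to $\{c_1,\ldots,c_{2s}\}$, where $c_1<\cdots<c_{2s}$. Define $j_i$ as in the proof of Theorem 2.4, and choose a run, with output $T$, for which $(j_1,\ldots,j_{2s})$ is lexicographically largest. Suppose that $X$ is a set of edges of weight $c_i$ and $T_{j_{i-1}}\cup X$ is independent. Then some run selects $T_{j_{i-1}}$ followed by $X$, so

$$|X|\le j_i-j_{i-1}. \tag{8}$$

Orient $T$, and let $E_t$ be the set of its arcs of weight $c_{2t-1}$ or $c_{2t}$. For $t=s,s-1,\ldots,1$, skipping empty sets, delete $E_t$ from the current directed tour. Reconnect the resulting $|E_t|$ directed paths in any of their $(|E_t|-1)!$ cyclic orders.

After step $t$ the tour still contains $T_{j_{2t-2}}$, so each new edge has weight at least $c_{2t-1}$. By (8), there are no more new edges of weight $c_{2t-1}$ than deleted ones. Hence no step decreases the weight.

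The arcs inserted at step $t$ have the same tails as the arcs of $E_t$, and they are never deleted later. So different choices give different directed tours. Each tour has two orientations, and therefore

$$\mathrm{dom}(T)\ge\frac12\prod_{t:\,E_t\ne\emptyset}(|E_t|-1)!\ \ge\ \frac{1}{2n^s}\prod_{t=1}^{s}|E_t|!\ \ge\ \frac{n!}{2\,n^s s^n}.$$

The last inequality holds because the multinomial coefficient $n!/\prod_t|E_t|!$ is at most $s^n$. The final assertion follows from Proposition 2.1. □
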